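\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,physics,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{Size-independent distillation and measurement of noisy graph states over quantum networks at any fidelity above one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum network that shares noisy graph states must identify the noise and remove it using only local operations and classical communication. Here we show that the number of copies needed for these tasks does not grow with the network, provided that the fidelity $F$ exceeds $1/2$. We prove that, for every connected graph, the worst-case distillation rate at fidelity $F$ equals the distillable entanglement of the two-qubit Werner state of fidelity $F$, up to a universal constant factor. The network can therefore perform the global graph-basis measurement at a cost per outcome that depends on $F$ alone. It can then learn any property of the graph diagonal with the classical sample complexity, up to that factor. We also prove that the value $1/2$ is sharp. For every $F<1/2$, a single sample from the diagonal of a noisy $n$-node GHZ state can require $2^{\Omega(n)}$ copies, even if the nodes have unlimited quantum memory.
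\end{abstract}

\maketitle

\section{Introduction}

Quantum networks aim to supply distant nodes with entanglement on demand, and several architectures use multipartite graph states for this purpose~\cite{Hein,Pirker}. The states that arrive are noisy. After distribution, the nodes are restricted to local operations and classical communication (LOCC). With these means they have to solve two problems: finding out what the noise is, and removing it.

After a local twirl, the noise on an $n$-qubit graph state is described by the diagonal $\ba$ of the state in the graph basis. A laboratory holding all $n$ qubits would measure in this basis and obtain one sample of $\ba$ per copy. A network cannot do so directly. Wang \emph{et al.}~\cite{Wang} introduced Bell Sampling for Quantum Networks (BSQN), which estimates $\ba$ to $\ell_2$ error $\varepsilon$ from $\bigO(n/\varepsilon^4)$ copies when the fidelity $F$ exceeds $1/2$. For $F$ bounded away from $1/2$, Moreno, Elkouss, and Soeda~\cite{Moreno} improved this to the minimax rates in the $\ell_2$ and $\ell_1$ norms. They left open the cost of implementing the graph-basis measurement itself from auxiliary copies, and they asked what is possible for $F\le1/2$. In both works the value $1/2$ enters as a condition that fixes the signs of stabilizer expectation values.

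One perfect graph state suffices to perform one graph-basis measurement by LOCC~\cite{BHN}. The first problem thus leads to the second, which is distillation. For two nodes, Bennett \emph{et al.}~\cite{BBPSSW,BDSW} showed that every $F>1/2$ gives a positive rate. For $n$ nodes, one can distill Bell pairs and rebuild the graph state~\cite{Kay}. This also works for every $F>1/2$, but for a general graph the guaranteed rate falls with $n$. For example, teleporting the state from one node takes $n-1$ pairs.

Direct multipartite protocols try to avoid this loss. Recurrence protocols are known for two-colorable graphs~\cite{DAB,Goyal} and for general graphs~\cite{KMBD}. Their thresholds have been determined for particular noise models, and the breeding yield of Ref.~\cite{KMBD} loses an entropy term for each color class. Protocols based on self-orthogonal codes~\cite{GKV,HDD,NP} apply to all graphs and have a size-independent yield at low noise. However, as we show in Section~\ref{sec:prelim}, their operations cannot purify general noise from $F\le1/\sqrt2$. Recent work gives further protocols and circuit optimizations~\cite{Stloukalova,WangAvis,Mahaffey}. To our knowledge, no earlier protocol has a size-independent rate for all graphs and all noise at every $F>1/2$.

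In this work, we give such a protocol and show that it is optimal up to a constant. Let $D_G(F)$ be the worst-case rate for distilling the graph state of $G$ at fidelity $F$. Let $D_W(F)$ be the distillable entanglement of the two-qubit Werner state of fidelity $F$. We prove that
\begin{equation}
c\,D_W(F)\le D_G(F)\le D_W(F)
\end{equation}
for every connected graph and every $F$, with a universal constant $c>0$. In this sense, no graph state is harder to distill than a single Bell pair. A finite version of the protocol needs no knowledge of the noise and produces $N$ samples of $\ba$ from $\bigO(N)$ copies at any fixed $F>1/2$. The main idea is to treat likely and unlikely errors separately. Bell sampling finds a subspace of constant dimension that contains the likely errors, and errors in this subspace can be read with a constant number of Bell pairs. All other errors are removed by a code, because they rarely cancel one another.

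We then prove that the cost of the graph-basis measurement has a sharp threshold at $1/2$. Below this fidelity, one sample can cost $\Omega(2^{n/3})$ copies under arbitrary collective LOCC. This is a many-copy form of data hiding~\cite{DLT,EW}. The closest bound we know of is that of Li, Wang, and Zheng~\cite{LWZ}, who construct bases of phase states that collective separable measurements need about $\sqrt n$ copies to identify. Finally, we show that no protocol measuring two copies at a time, including BSQN, can sample $\ba$ with constant overhead.

Section~\ref{sec:prelim} fixes the model and the local operations that we use. Section~\ref{sec:main} presents the protocol and the two positive theorems. Section~\ref{sec:limits} gives the lower bounds, and Section~\ref{sec:summary} discusses limitations and open questions. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

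Throughout, $G=(V,E)$ is a known connected graph with $V=\{1,\dots,n\}$ and $n\ge2$. Node $v$ holds qubit $v$ of each of many independent copies of a state $\rho$. A node may apply any operation to the qubits that it holds, and the nodes share no other entanglement. Every stabilizer state is local-Clifford equivalent to a graph state~\cite{Hein}, and the components of a disconnected graph can be treated separately. We write $\TV$ for total variation distance and $H_2$ for the binary entropy. Failure probabilities $\delta$ lie in $(0,1/2]$.

\subsection{Graph states}

\begin{definition}[Graph basis]
For a \emph{label} $b\in\F^n$, let
\begin{equation}
\ket{\Phi_b}=2^{-n/2}\sum_{x\in\F^n}(-1)^{\sum_{uv\in E}x_ux_v+b\cdot x}\ket{x}.
\end{equation}
The graph state is $\ket{\Phi_0}$. The \emph{diagonal} $\ba$ of $\rho$ has entries $a_b=\bra{\Phi_b}\rho\ket{\Phi_b}$. Its \emph{fidelity} is $a_0$, and its \emph{gap} is $a_0-\max_{b\ne0}a_b$.
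\end{definition}

The generator $S_v=X_v\prod_{u:uv\in E}Z_u$ has eigenvalue $(-1)^{b_v}$ on $\ket{\Phi_b}$. Applying a uniformly random product of generators is an LOCC operation, and it maps $\rho$ to $\sum_ba_b\ketbra{\Phi_b}$~\cite{DAB}. We apply it to every copy. Each copy then carries a hidden label drawn independently from $\ba$. A known label can be corrected by local $Z$ gates.

\begin{definition}[Distillation rates]
Let $D_G(\rho)$ be the supremum of all $R$ such that LOCC converts $\rho^{\otimes t}$ into $\lfloor Rt\rfloor$ copies of $\ket{\Phi_0}$, with trace distance tending to zero as $t\to\infty$. Let $D_G(F)$ be the infimum of $D_G(\rho)$ over all $\rho$ with $a_0\ge F$. Let $D_W(F)$ be the corresponding rate for distilling Bell pairs $\ket{\phi^+}$ from the Werner state $\omega_F=F\ketbra{\phi^+}+\frac{1-F}{3}(I-\ketbra{\phi^+})$.
\end{definition}

The exact value of $D_W$ is not needed. We use three known facts. The state $\omega_F$ is separable for $F\le1/2$, we have $D_W(F)>0$ for $F>1/2$~\cite{BBPSSW,BDSW}, and for $F\ge1/2$~\cite{Rains}
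\begin{equation}\label{eq:rains}
D_W(F)\le1-H_2(F)\le(2F-1)^2.
\end{equation}

\subsection{Bell sampling and other local operations}

Three operations act on labels in the same way for every graph.

\begin{lemma}\label{lem:ops}
Suppose that the network holds $t$ copies with labels $b_1,\dots,b_t$.
\begin{enumerate}
\item[(a)] \emph{Bell sampling.} Node-wise Bell measurements on two copies reveal the sum of their labels.
\item[(b)] \emph{Mixing.} For any $t\times t$ matrix $O$ over $\F$ with $O^TO=I$, local CNOT gates replace the labels by $b_i'=\sum_jO_{ij}b_j$.
\item[(c)] \emph{Splitting.} For odd $t$, local CNOT gates turn the copies into a product of a \emph{sum copy} $\ket{\Phi_{b_1+\dots+b_t}}$ and a \emph{difference register}. This register is in the basis state with label $(b_1+b_t,\dots,b_{t-1}+b_t)$ of a fixed graph that has $t-1$ vertices at each node. The operators $X\otimes X$ and $Z\otimes Z$ on any two original qubits of one node act only on the difference register.
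\end{enumerate}
\end{lemma}

Part (a) is the subroutine of BSQN~\cite{Montanaro,Wang}, and part (b) is due to Hostens, Dehaene, and De Moor~\cite{HDD}. Appendix~\ref{app:ops} proves all three parts.

Mixing followed by Bell sampling measures the checks of a self-orthogonal code. These two operations alone cannot reach the threshold $1/2$. To see this, let the label be $0$ with probability $F\in(1/2,1/\sqrt2]$ and one fixed error otherwise, so that it is effectively one bit. Fix any transcript of such a protocol, and let $F'$ be the conditional probability of the likelier output label. Now run the same operations on Bell pairs whose two label bits are independent, each equal to $0$ with probability $F$. Postselect on both bits following the transcript. A Bell-diagonal state is separable exactly when its largest weight is at most $1/2$~\cite{BDSW}. The input has largest weight $F^2\le1/2$, and the output has largest weight $F'^2$. Hence $F'\le1/\sqrt2$.

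\section{Distilling and measuring graph states over a network}\label{sec:main}

Algorithm 1 summarizes the protocol. We describe its central step first.

\medskip
\noindent\textbf{Algorithm 1: Graph-basis measurement over a network.}\\
\textbf{Require:} copies of $\rho$ with $a_0\ge1/2+\gamma$.\\
\textbf{Ensure:} perfect graph states, and independent samples of $\ba$.
\begin{enumerate}
\item Raise the gap to a universal constant (Lemma~\ref{lem:gap}).
\item Raise the fidelity to $0.995$, using a constant number of Bell pairs distilled from $\rho$ (Lemma~\ref{lem:purify}).
\item Hash the resulting copies into perfect graph states (Lemma~\ref{lem:hash}).
\item Bell sample each perfect state together with a fresh copy of $\rho$.
\end{enumerate}

\subsection{Purification with few Bell pairs}

Reading an arbitrary label by teleportation costs $n-1$ Bell pairs. If the label lies in a known subspace, the cost is only the dimension of that subspace.

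\begin{lemma}\label{lem:read}
Let the qubits of any graph be distributed over the nodes, and let $W$ be a known $K$-dimensional subspace of its labels. One copy of a basis state with label in $W$ can be identified by LOCC and at most $K$ Bell pairs, each joining node $1$ to some other node.
\end{lemma}

The states with labels in $W$ span a stabilizer code. Single-qubit measurements move this code onto $K$ qubits, which are then teleported. This is a standard stabilizer manipulation~\cite{Gottesman}, and we give the details in Appendix~\ref{app:read}.

Applied to a difference register, Lemma~\ref{lem:read} tests whether several labels in $W$ are equal and leaves the sum copy intact. This gives a repetition code on $W$ and leads to the central lemma.

\begin{lemma}\label{lem:purify}
For every $\alpha\in(0,1)$ there are constants $C_\alpha$ and $\zeta_\alpha>0$ such that the following holds for every $G$. There is an LOCC routine that receives independent copies with an unknown diagonal of gap at least $\alpha$. On request, it also receives Werner pairs of fidelity at least $1-\zeta_\alpha$ between node $1$ and other nodes. It uses on average at most $C_\alpha$ copies and $C_\alpha$ pairs, and it returns one copy whose label is nonzero with probability at most $1/200$.
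\end{lemma}

The routine takes $W$ to be the span of a constant number of Bell samples. With high probability, $W$ contains every label whose probability exceeds a small constant $\theta$. The repetition code suppresses errors inside $W$. Errors outside $W$ may have a large total probability, but each of them passes a parity check with probability at most $\theta$. The six-qubit code of Ref.~\cite{GKV} therefore removes them. The proof is in Appendix~\ref{app:purify}. Notice that this lemma does not assume $a_0>1/2$.

\subsection{Amplifying the gap}

The promise $a_0\ge1/2+\gamma$ guarantees a gap of only $2\gamma$. To match the Werner rate as $\gamma\to0$, we must make the gap constant without any Bell pairs. By Eq.~\eqref{eq:rains}, we can afford $\bigO(\gamma^{-2})$ copies for this.

\begin{lemma}\label{lem:gap}
Let $a_0\ge1/2+\gamma$. A calibration on $\bigO(\gamma^{-2}\log(1/\delta))$ copies selects, with probability at least $1-\delta$, an LOCC routine with the following property. It uses $\bigO(\gamma^{-2})$ copies on average and returns one copy whose diagonal has gap at least $1/150$.
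\end{lemma}

If the gap is small, then a single error carries nearly all the remaining probability. We suppress this error by comparing one generator across many copies, and we stop before the other errors accumulate. See Appendix~\ref{app:gap}.

\subsection{Hashing}

The last step is a form of hashing~\cite{BDSW,GKV,HDD}. Appendix~\ref{app:hash} gives a proof in which the failure probability does not depend on $n$.

\begin{lemma}\label{lem:hash}
Let $t\ge17$ be odd. Given $t$ copies with independent labels, each nonzero with probability at most $1/100$, LOCC produces at least $t/4$ exact copies of $\ket{\Phi_0}$, except with probability $2e^{-t/2500}$. The classical processing takes time $2^{\bigO(t)}\mathrm{poly}(n)$.
\end{lemma}

\subsection{Distillation rate and sample complexity}

One copy of $\rho$ yields a pair of fidelity at least $a_0$ between any two nodes. The pairs needed in Lemma~\ref{lem:purify} can thus be distilled from $\rho$ itself. Combining the lemmas gives our main result.

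\begin{theorem}\label{thm:rate}
There is a universal constant $c>0$ such that, for every connected graph $G$ and every $F\in[0,1]$,
\begin{equation}
c\,D_W(F)\le D_G(F)\le D_W(F).
\end{equation}
In particular, every $F>1/2$ guarantees a positive rate that is independent of the number of nodes, the graph, and the noise.
\end{theorem}

For estimation we need a protocol that works with finitely many copies of an unknown state.

\begin{theorem}\label{thm:sample}
Given $G$, $\gamma>0$, $N$, and $\delta$, there is an LOCC protocol that uses
\begin{equation}
\bigO\!\left(\gamma^{-8}\,(N+\log(1/\delta))\right)
\end{equation}
copies of an unknown $\rho$ with $a_0\ge1/2+\gamma$ and, except with probability $\delta$, outputs $N$ exact copies of $\ket{\Phi_0}$. With $N$ further copies, it outputs $N$ labels whose joint distribution is within total variation distance $\delta$ of $\ba^{\otimes N}$. The implied constant is universal. The protocol uses only Clifford gates and Pauli measurements, and it runs in time $\mathrm{poly}(n,N,1/\gamma,1/\delta)$.
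\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. By Theorem~\ref{thm:sample}, every classical estimator or test for $\ba$ can be run over the network with constant overhead at fixed $\gamma$. Examples include detecting a rare error, deciding between two noise models, estimating the entropy of $\ba$, and fitting a parametric model in total variation distance. The empirical distribution also attains the minimax rates of Ref.~\cite{Moreno}, and it replaces the $\bigO(n2^n)$ post-processing of BSQN by a polynomial-time computation.

\section{Limits of network measurements}\label{sec:limits}

\subsection{Fidelity below one half}

Distillation can fail at $F\le1/2$, but this does not by itself make measurement hard. For instance, stabilizer measurements estimate each entry $a_b$ at any fidelity~\cite{FL}. The next theorem shows that Theorem~\ref{thm:sample} nevertheless breaks down immediately below $1/2$. It concerns the star graph, whose graph state is a GHZ state. It also holds for the locally equivalent complete graph, which is the benchmark in Ref.~\cite{Wang}.

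\begin{theorem}\label{thm:lower}
Fix $F<1/2$, and let $G$ be the star graph. There is a family of graph-diagonal states of fidelity at least $F$ for which the following hold, even for LOCC with unlimited local quantum memory.
\begin{enumerate}
\item[(a)] Suppose that, for every state in the family, a protocol outputs one label whose distribution is within total variation distance $(1-2F)/8$ of $\ba$. Then it uses $\Omega(2^{n/3})$ copies.
\item[(b)] Suppose that a protocol first measures its copies and is then given a set $A$ of labels. If it estimates $\sum_{b\in A}a_b$ to within $(1-2F)/8$ with probability at least $2/3$, for every state in the family and every $A$, then it uses $\Omega(2^{n/3})$ copies.
\item[(c)] There are two known states in the family that need $\Omega(n)$ copies to be distinguished with constant advantage.
\end{enumerate}
The global graph-basis measurement solves each task with a number of copies independent of $n$.
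\end{theorem}

The hard states have a GHZ phase that is a random function of the bit-flip pattern. The usual partial-transpose method for data hiding does not apply to them, because the projector that distinguishes them and its complement have positive partial transpose across every cut. In Appendix~\ref{app:lower}, we instead express the second moment of a likelihood ratio through a tensor with nonnegative entries. Product-state norms of such tensors are multiplicative~\cite{ZCH}, and this controls collective measurements on exponentially many copies.

\subsection{Quantum memory}

Call a protocol a \emph{$k$-copy protocol} if it measures batches of at most $k$ copies by LOCC and keeps only classical information between batches. BSQN has $k=2$. The protocol of Theorem~\ref{thm:sample} has $k=\bigO(\log N)$ at fixed $\gamma$ and $\delta$. This batch size is optimal.

\begin{theorem}\label{thm:memory}
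Fix $F\in(1/2,1)$, and let $N\ge6/(1-F)$. For any connected graph, a $k$-copy protocol that samples $\ba^{\otimes N}$ to total variation distance $1/4$ for all states of fidelity $F$ uses at least $N^2\,2^{-\bigO(k)}$ copies. Constant overhead therefore requires $k=\Omega(\log N)$.
\end{theorem}

The proof in Appendix~\ref{app:memory} applies already to the task of detecting one error that has probability of order $1/N$.

\section{Summary and outlook}\label{sec:summary}

We have shown that the worst-case distillation rate of every connected graph state is that of a two-qubit Werner state, up to a universal constant. Above fidelity $1/2$, a network can therefore reproduce the global graph-basis measurement with an overhead independent of its size. Below $1/2$, the overhead can be exponential. The fidelity condition of BSQN thus marks a threshold for all LOCC protocols.

These results have limitations. Our proof gives a constant $c$ that is far too small for practical use, and the degree of the polynomial running time is large. We have also assumed independent copies and perfect local operations. Theorem~\ref{thm:lower} does not exclude efficient $\ell_2$ estimation below $1/2$, or a lower measurement threshold for other graphs. We do not know the cost of sampling at exactly $F=1/2$, or whether the linear bound in Theorem~\ref{thm:lower}(c) can be made exponential.

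\appendix

\section{Proof of Lemma~\ref{lem:ops}}\label{app:ops}

(a) The Bell measurement at a node reveals both $X\otimes X$ and $Z\otimes Z$. Multiplying the relevant outcomes gives the eigenvalue of $S_v\otimes S_v$ for each $v$. This is the $v$th bit of the sum of the two labels.

For (b) and (c), let $x_v\in\F^t$ index the computational basis of node $v$. Let $\beta_v\in\F^t$ list the $v$th bits of the $t$ labels. The amplitudes of the joint state are proportional to
\begin{equation}\label{eq:amp}
(-1)^{\sum_{uv\in E}x_u\cdot x_v+\sum_v\beta_v\cdot x_v}.
\end{equation}
Any invertible linear map of $x_v$ is a CNOT circuit at node $v$.

(b) Each node applies $x_v\mapsto Ox_v$. Since $O$ preserves dot products, Eq.~\eqref{eq:amp} keeps its form with $\beta_v$ replaced by $O\beta_v$.

(c) Let $\mathbf 1$ be the all-ones vector and $e_j$ the unit vectors. Each node changes coordinates according to
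\begin{equation}
x_v=\xi_v\mathbf 1+\sum_{j<t}y_{v,j}(e_j+e_t).
\end{equation}
Since $t$ is odd, this change is invertible, and
\begin{align}
x_u\cdot x_v&=\xi_u\xi_v+\sum_{j\ne l}y_{u,j}y_{v,l},\\
\beta_v\cdot x_v&=\xi_v\sum_j\beta_{v,j}+\sum_{j<t}y_{v,j}(\beta_{v,j}+\beta_{v,t}).
\end{align}
So Eq.~\eqref{eq:amp} factors as claimed. The $\xi$ variables form the sum copy. The $y$ variables form a basis state of the graph with edges $(u,j)(v,l)$ for $uv\in E$ and $j\ne l$. Finally, $X\otimes X$ adds a vector of even weight to $x_v$, which changes only $y_v$. The eigenvalue of $Z\otimes Z$ depends only on $y_v$, because $(e_j+e_l)\cdot\mathbf 1=0$. \qed

\section{Proof of Lemma~\ref{lem:read}}\label{app:read}

Let the graph have $q$ vertices. The $2^K$ states with labels in $W$ form a stabilizer basis of the code stabilized by the operators $\prod_vS_v^{s_v}$ with $s\in W^\perp$. Let $\Pi$ be the projector onto this code.

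If $q>K$, the code has a stabilizer $g\ne I$. Choose a single-qubit Pauli operator $P$ that anticommutes with $g$. Then $\Pi P\Pi=\Pi gPg\Pi=-\Pi P\Pi$, so
\begin{equation}
\Pi\,\frac{I\pm P}{2}\,\Pi=\frac{\Pi}{2}.
\end{equation}
For either outcome, measuring $P$ therefore acts on the code as a multiple of an isometry. By the stabilizer update rule, the $2^K$ states become a known stabilizer basis of a code on the other $q-1$ qubits.

We repeat this until $K$ qubits remain and teleport them to node $1$. That node measures them in the known stabilizer basis, which identifies the label. The classical work is polynomial in $q$. \qed

\section{Proof of Lemma~\ref{lem:purify}}\label{app:purify}

The gap condition gives $a_0\ge\alpha$ and $a_b\le(1-\alpha)a_0$ for $b\ne0$. Hence
$\sum_{b\ne0}a_b^M\le a_0^M(1-\alpha)^{M-1}/\alpha$.
We can therefore choose an odd $M\ge3$, depending only on $\alpha$, such that
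\begin{equation}\label{eq:M}
\Big(\sum_ba_b^M\Big)^6-a_0^{6M}\le\frac{a_0^{6M}}{1000}.
\end{equation}
Set
\begin{equation}
\lambda=\frac{\alpha^{6M}}{1000},\qquad
\theta=\frac{\lambda}{6M},\qquad
k=\Big\lceil\frac{1}{\alpha\theta}\ln\frac{1}{\theta\lambda}\Big\rceil,\qquad
\zeta_\alpha=\frac{\lambda}{6kM}.
\end{equation}
The routine repeats the following attempt, with fresh resources, until it accepts.

\begin{enumerate}
\item Take $k$ Bell samples, and let $W$ be their span.
\item Take six groups of $M$ copies and split each group. Let $B_1,\dots,B_6$ be the labels of the sum copies.
\item Apply the procedure of Lemma~\ref{lem:read} to each difference register, with the subspace $W^{M-1}$. Reject unless all six results are zero.
\item Mix the sum copies with the orthogonal matrix whose rows are
\[
100000,\quad 011100,\quad 000001,\quad 001110,\quad 011010,\quad 010110.
\]
Bell sample the first two copies, and then the next two. Reject unless both results are zero, that is, unless
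\begin{equation}\label{eq:filter}
B_1+B_2+B_3+B_4=0=B_3+B_4+B_5+B_6.
\end{equation}
\item Accept and return the fifth copy, whose label is $B_2+B_3+B_5$.
\end{enumerate}

An attempt uses $2k+6M$ copies and at most $6kM$ pairs. We regard each Werner pair as a perfect pair that suffers a Pauli fault with probability at most $\zeta_\alpha$. Given the labels, the sum copies are in a product state with the difference registers. Step 3 therefore never disturbs them, even when a pair is faulty or a label lies outside $W$.

Consider the $6M$ labels drawn in step 2. If the attempt accepts and these labels are not all zero, then one of four events occurs.

(i) \emph{Some $b$ with $a_b\ge\theta$ is not in $W$.} There are at most $1/\theta$ such labels. A Bell sample equals any given one of them with probability at least $a_0a_b\ge\alpha\theta$. So this event has probability at most $\theta^{-1}e^{-k\alpha\theta}\le\lambda$.

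(ii) \emph{Some pair is faulty.} This has probability at most $6kM\zeta_\alpha=\lambda$.

(iii) \emph{Event (i) does not occur, some drawn label is outside $W$, and Eq.~\eqref{eq:filter} holds.} Fix a position $j$, and condition on $W$ and on the other labels. The $j$th label appears in at least one of the two equations, so at most one value of it satisfies Eq.~\eqref{eq:filter}. If this value is outside $W$, its probability is less than $\theta$. Summing over $j$ bounds the probability by $6M\theta=\lambda$.

(iv) \emph{All drawn labels lie in $W$, they are not all zero, no pair is faulty, and step 3 passes.} Then the readings are correct, so the labels are constant within each group. By Eq.~\eqref{eq:M}, this has probability at most $a_0^{6M}/1000$.

Since $\lambda\le a_0^{6M}/1000$, the four events have total probability at most $0.004\,a_0^{6M}$. The attempt accepts whenever all drawn labels are zero and no pair is faulty. This has probability at least $0.999\,a_0^{6M}$. Conditioned on acceptance, the output label is thus nonzero with probability less than $1/200$. The mean number of attempts is at most $2\alpha^{-6M}$, which gives $C_\alpha$. \qed

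\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

Let $h\ne0$ be any label, and put $d=a_0-a_h$. Call a label \emph{stray} if it is neither $0$ nor $h$, and let $\eta=1-a_0-a_h$ be the total probability of stray labels. Since $a_0\ge1/2+\gamma$, we have
\begin{equation}
d\ge2\gamma,\qquad \eta\le d.
\end{equation}
We first describe a routine that works whenever $m=2^l+1\ge3$ satisfies
\begin{equation}\label{eq:mu}
\mu\equiv md\in[1/25,\,1/8].
\end{equation}

\emph{The routine.} Choose a vertex $v$ with $h_v=1$. To compare two copies, node $v$ measures $X\otimes X$ on them, and each neighbor of $v$ measures $Z\otimes Z$. The product of the outcomes tells whether the two labels agree in bit $v$. All these operators commute with each other and with $S_v$ on every copy, so later comparisons remain valid.

A single copy is a block of size one. To merge two blocks, we compare one copy from each. If they disagree, we discard both blocks and try again. We build a block of size $2^l$ by repeated doubling, and then merge it with one more copy. The labels of the final block are distributed as $m$ independent samples of $\ba$, conditioned on agreeing in bit $v$. We split this block and return its sum copy. By Lemma~\ref{lem:ops}(c), the comparisons acted only on the difference register. The output label is therefore the sum of the $m$ labels.

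\emph{The cost.} Let $p\ge1/2$ be the probability that bit $v$ of a label is zero. The common bit of any block is zero with probability at least $1/2$, so each merge succeeds with probability at least $1/2$. By Wald's identity, a block of size $2^l$ costs at most $4^l$ copies on average. The routine thus costs at most $2(4^l+1)\le2m^2=\bigO(\gamma^{-2})$ copies on average.

\emph{The gap.} Let $w(b)$ be the probability that $m$ independent labels agree in bit $v$ and sum to $b$. The output diagonal is proportional to $w$. We have $p\le a_0+\eta\le a_0(1+2d)$. Since $e^{2\mu}<4/3$, it follows that $p^j\le\frac43a_0^j$ for all $j\le m$. Hence
\begin{equation}
w(0)\ge a_0^m,\qquad \sum_bw(b)\le2p^m\le\tfrac83a_0^m.
\end{equation}
A sum $b\notin\{0,h\}$ requires at least one stray label. Therefore
\begin{equation}
w(b)\le m\eta\,p^{m-1}\le\tfrac83\mu\,a_0^m\le\tfrac13a_0^m.
\end{equation}
If exactly one label is stray, the other $m-1$ labels are equal and cancel, so the sum is stray. A sum equal to $h$ thus requires either that all labels equal $h$ or that at least two are stray. Using $a_h\le a_0(1-d)$, we find
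\begin{equation}
w(h)\le a_h^m+\binom m2\eta^2p^{m-2}
\le\Big(e^{-\mu}+\tfrac83\mu^2\Big)a_0^m
\le\Big(1-\frac\mu2\Big)a_0^m.
\end{equation}
The last step uses $e^{-\mu}\le1-\mu+\mu^2/2$ and $\mu\le1/8$. The output gap is therefore at least $3\mu/16\ge1/150$.

\emph{Calibration.} Take $\bigO(\log(1/\delta))$ Bell samples. Let $h$ be the most frequent nonzero outcome, or any nonzero label if there is no such outcome.

Suppose that the gap of $\ba$ is below $1/150$, and let $h_*$ be the likeliest nonzero label. A Bell sample then takes each of the values $0$ and $h_*$ with probability at least $2a_0a_{h_*}>0.49$. By Hoeffding's inequality~\cite{Hoeffding}, we have $h=h_*$ in this case, except with probability $\delta/2$.

Next we estimate $d$ as in direct fidelity estimation~\cite{FL}. Choose $s$ uniformly subject to $s\cdot h=1$, and measure $\prod_vS_v^{s_v}$ by single-qubit measurements. The mean of $(-1)^{s\cdot b}$ is $1$ for $b=0$, is $-1$ for $b=h$, and is $0$ otherwise. The mean outcome is thus $d$. With $\bigO(\gamma^{-2}\log(1/\delta))$ copies we obtain $\hat d$ with $|\hat d-d|\le\gamma/5\le d/10$, except with probability $\delta/2$. We abort if $\hat d<\gamma$, which happens only when this estimate fails.

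Assume that both steps succeed. If $\hat d>1/30$, then $d>1/33$. The gap of $\ba$ is then already at least $1/150$, since otherwise it would equal $d$. In this case the routine simply returns a fresh copy. If $\hat d\le1/30$, take the largest $m=2^l+1$ with $m\hat d\le1/10$. Then $m\ge3$ and $m\hat d>1/20$. So $\mu\in[1/22,1/9]$, and Eq.~\eqref{eq:mu} holds. \qed

\section{Proof of Lemma~\ref{lem:hash}}\label{app:hash}

For odd $t$, the space $\F^t$ is the orthogonal sum of $\{0,\mathbf 1\}$ and the even-weight subspace. On the latter, the dot product is a symplectic form. Let $O$ fix $\mathbf 1$ and act on the even-weight subspace as a uniformly random symplectic map, which can be sampled efficiently~\cite{KS}. Then $O^TO=I$.

Mix the copies with $O$, and Bell sample the first $r=\lceil t/3\rceil$ pairs. For every vertex $v$, this reveals the checks $(O\beta_v)_{2j-1}+(O\beta_v)_{2j}$ for $j\le r$, where $\beta_v$ is defined as in Appendix~\ref{app:ops}.

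Let $x\notin\{0,\mathbf 1\}$. Its even-weight component is nonzero, and $O$ maps this component to a uniformly random nonzero vector of even weight. The $r$ pair parities are linearly independent and vanish on $\mathbf 1$. So all checks of $x$ vanish with probability at most $2^{-r}$. There are at most $2^{tH_2(1/20)}\le2^{0.29t}$ vectors of weight at most $t/20$. Except with probability $2^{-t/25}$, every nonzero one has a nonzero check. The checks then determine any vector of weight at most $t/40$.

By Hoeffding's inequality, at most $t/40$ labels are nonzero, except with probability $e^{-2(0.015)^2t}\le e^{-t/2500}$. In that case all $n$ vectors $\beta_v$ have weight at most $t/40$ simultaneously. Exhaustive search recovers them, and the nodes correct the remaining $t-2r\ge t/4$ copies. \qed

\section{Proofs of Theorems~\ref{thm:rate} and~\ref{thm:sample}}\label{app:main}

We first obtain pairs from $\rho$. Given a node $v\ne1$, choose a shortest path from $1$ to $v$. Measure $Z$ on all vertices off the path and $X$ on its inner vertices. After local Clifford corrections, this turns $\ket{\Phi_0}$ into a Bell pair with certainty~\cite{BR,Hein}. Applied to a noisy copy and followed by a bilateral Clifford twirl, it gives a Werner pair of fidelity at least $a_0$.

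A \emph{trial} is one run of the routine of Lemma~\ref{lem:purify} with $\alpha=1/150$, whose input copies are supplied by the routine of Lemma~\ref{lem:gap}. By Wald's identity, a trial uses on average $\bigO(\gamma^{-2})$ copies and $\bigO(1)$ pairs. We abort a trial when its use of either resource would exceed four times the bound on the mean. By Markov's inequality, it completes with probability at least $1/2$. Conditioned on completion, its output label is nonzero with probability at most $1/100$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For the upper bound, apply each of $X$, $Y$, and $Z$ to qubit $1$ of $\ket{\Phi_0}$ with probability $(1-F)/3$. Qubit $1$ is maximally entangled with the rest, so the resulting state $\rho$ has fidelity $F$. Merge nodes $2,\dots,n$ into one party. Up to an isometry on that party, $\rho$ is $\omega_F$ and $\ket{\Phi_0}$ is a Bell pair. Hence $D_G(\rho)\le D_W(F)$.

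The lower bound is trivial for $F\le1/2$. Let $F=1/2+\gamma$ with $\gamma>0$, and fix $\rho$ with $a_0\ge F$. The protocol may depend on $\rho$, so we fix a successful calibration. Suppose first that perfect pairs are available, and run $T$ independent trials. Each uses at most $C\gamma^{-2}$ copies and $C$ pairs, for a universal constant $C$. With probability tending to one, at least $T/3$ trials complete. Lemma~\ref{lem:hash} then yields at least $T/12-1$ perfect graph states with vanishing error.

Let $\nu_v$ be the mean number of pairs between nodes $1$ and $v$ that one trial uses. Then $\sum_v\nu_v\le C$. By the law of large numbers, a stock of $\lceil(\nu_v+1/n)T\rceil$ pairs for each $v$ suffices with probability tending to one.

We distill this stock in advance. Each copy of $\rho$ gives a Werner pair of known fidelity at least $F$, which local noise reduces to $\omega_F$. The whole stock thus costs at most $(C+1+o(1))T/D_W(F)$ copies, with vanishing error in trace distance. Therefore
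\begin{equation}
\frac1{D_G(\rho)}\le12\left(\frac{C}{\gamma^2}+\frac{C+1}{D_W(F)}\right)\le\frac{12(5C+1)}{D_W(F)},
\end{equation}
where the last step uses $D_W(F)\le4\gamma^2$ from Eq.~\eqref{eq:rains}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Calibrate with failure probability $\delta/2$. We now make pairs on request by the recurrence of Ref.~\cite{BBPSSW}. It takes two Werner pairs of fidelity $f>1/2$ and succeeds with probability $(8f^2-4f+5)/9\ge5/9$. On success it returns a Werner pair of fidelity
\begin{equation}
f'=\frac{10f^2-2f+1}{8f^2-4f+5}.
\end{equation}
Let $R(f)=(2f-1)/(1-f)$. Direct substitution gives, for $f<1$,
\begin{equation}
R(f')=\frac{3(2f+1)}{2(f+2)}\,R(f)\ge\frac65R(f).
\end{equation}
Initially $R\ge4\gamma$, and always $1-f\le1/R(f)$. So $\log_{6/5}(1/\gamma)+\bigO(1)$ rounds reach infidelity $\zeta_{1/150}$. Each round multiplies the mean cost by at most $18/5<(6/5)^8$. A pair therefore costs $\bigO(\gamma^{-8})$ copies on average, and so does a whole trial. We count these copies when we set the abort limit of a trial.

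Choose an odd $t\ge17$, of order $\log(N/\delta)$, such that $3e^{-t/2500}\le\delta/(2N)$. A batch consists of $4t$ trials. By Hoeffding's inequality, at least $t$ of them complete, except with probability $e^{-t/2}$. Apply Lemma~\ref{lem:hash} to the first $t$ outputs. The batch then gives at least $t/4$ perfect states, except with probability $\delta/(2N)$.

We run $\lceil4N/t\rceil\le N$ batches. The total failure probability is at most $\delta$, and the number of copies is
\begin{equation}
\bigO(\gamma^{-8}(N+t))=\bigO(\gamma^{-8}(N+\log(1/\delta))).
\end{equation}
The running time is polynomial because $2^t=\mathrm{poly}(N/\delta)$.

Finally, Bell sample each output together with a fresh copy. The labels of the fresh copies have distribution $\ba^{\otimes N}$. By Lemma~\ref{lem:ops}(a), the results equal these labels except with probability $\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

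Let vertex $1$ be the center of the star, and let a bar denote bitwise complement. After Hadamard gates on the leaves, the basis state with label $(\sigma,z)\in\F\times\F^{n-1}$ is
\begin{equation}
\ket{\Phi_{(\sigma,z)}}=\frac{\ket{0,z}+(-1)^\sigma\ket{1,\bar z}}{\sqrt2}.
\end{equation}
For a function $f:\F^{n-1}\to\F$, define
\begin{align}
\tau_f&=2^{1-n}\sum_z\ketbra{\Phi_{(f(z),z)}},\\
\rho_f&=F\big(\ketbra{0^n}+\ketbra{1^n}\big)+(1-2F)\,\tau_f.
\end{align}
The bracket equals $\ketbra{\Phi_{(0,0)}}+\ketbra{\Phi_{(1,0)}}$. So $\rho_f$ is graph diagonal with fidelity at least $F$. A fixed LOCC map turns $\tau_f$ into $\rho_f$, so we may give the network copies of $\tau_f$ instead.

Fix a fully separable measurement on $t$ copies. Every LOCC measurement is of this kind. Let $P_f$ be its outcome distribution on $\tau_f^{\otimes t}$, and let $P_*$ be its outcome distribution on the maximally mixed state.

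\begin{lemma}\label{lem:lock}
For uniformly random $f$, we have $\Ex_f\,\TV(P_f,P_*)\le2\sqrt{t\,2^{-n/3}}$.
\end{lemma}

\begin{proof}
Put $\epsilon=t\,2^{-n/3}$. We may assume that $\epsilon\le1/4$.

\emph{Reduction to independent functions.} Merge the center with $\ell=\lfloor2n/3\rfloor$ leaves, which can only help the network. This leaves $m=n-\ell\ge n/3$ parties. CNOT gates from the center turn the merged leaves into a classical register. It holds a uniformly random \emph{tag} $\xi\in\F^\ell$, namely the corresponding bits of $z$. Given the tag, the other $m$ qubits are in the state $2^{-m}(I+U_g)$, where
\begin{equation}
U_g=\sum_{x\in\F^m}(-1)^{g(x)}\ketbra{x}{\bar x},\qquad
g(0,z')=g(1,\overline{z'})=f(\xi,z').
\end{equation}
The maximally mixed state has the same distribution of tags. By convexity, we may therefore condition on the $t$ tags. Two of them coincide with probability at most $t^22^{-\ell-1}\le\epsilon^2$. For distinct tags, the functions $g_1,\dots,g_t$ are independent and uniform subject to $g_j(x)=g_j(\bar x)$.

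Given the tags, the measurement is separable on the $m$ parties and does not depend on $f$. Refine it so that its effects are $w_\phi\ketbra\phi$. Here $\phi=\phi_1\otimes\dots\otimes\phi_m$, and each $\phi_i$ is a unit vector on $t$ qubits. The conditional total variation distance is at most
\begin{equation}\label{eq:L}
\frac12\sum_\phi\frac{w_\phi}{2^{mt}}\,|L(\phi)-1|,\qquad
L(\phi)=\bra\phi\bigotimes_{j=1}^t(I+U_{g_j})\ket\phi.
\end{equation}
The weights $w_\phi/2^{mt}$ sum to one.

\emph{The second moment.} We have $\Ex L(\phi)=1$ and $\Ex L(\phi)^2=\bra{\phi,\phi}K^{\otimes t}\ket{\phi,\phi}$, where
\begin{equation}
K=\Ex_g(I+U_g)^{\otimes2}=I+J_0^{\otimes m}+J_1^{\otimes m},
\end{equation}
with $J_0=\ketbra{00}{11}+\ketbra{11}{00}$ and $J_1=\ketbra{01}{10}+\ketbra{10}{01}$. The operator $K$ acts on $2m$ qubits. It is positive semidefinite and has nonnegative entries.

For an operator $Q$ on $2m$ systems, let $\|Q\|_\times$ be the maximum of $|\bra\psi Q\ket\chi|$ over unit vectors $\psi,\chi$ that are products across all $2m$ systems. For $K$, the Cauchy--Schwarz inequality shows that the maximum is attained with $\psi=\chi$. In a product state of two qubits, $J_0$ and $J_1$ have expectations of modulus at most $1/2$. Hence $\|K\|_\times\le1+2^{1-m}$.

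We now use the multiplicativity argument of Ref.~\cite{ZCH}. For $K\otimes Q$, expand the local vectors as $\psi_i=\sum_x\ket x\otimes\psi_{i,x}$ and $\chi_i=\sum_y\ket y\otimes\chi_{i,y}$. Since $K_{xy}\ge0$,
\begin{equation}
|\bra\psi K\otimes Q\ket\chi|
\le\|Q\|_\times\sum_{x,y}K_{xy}\prod_i\|\psi_{i,x_i}\|\,\|\chi_{i,y_i}\|
\le\|Q\|_\times\|K\|_\times.
\end{equation}
The last step holds because $(\|\psi_{i,x}\|)_x$ and $(\|\chi_{i,y}\|)_y$ are unit vectors. By induction,
\begin{equation}
\operatorname{Var}L(\phi)\le(1+2^{1-m})^t-1\le e^{2\epsilon}-1\le4\epsilon.
\end{equation}
The sum in Eq.~\eqref{eq:L} thus has mean at most $\sqrt\epsilon$. Adding the probability of repeated tags gives $\sqrt\epsilon+\epsilon^2\le2\sqrt\epsilon$.
\end{proof}

Let $\bar f=f+1$, let $A_f=\{(f(z),z):z\ne0\}$, and put $\kappa=(1-2F)/2$. The diagonal of $\rho_f$ gives weight at least $\kappa$ to $A_f$ and weight zero to $A_{\bar f}$. The global measurement solves task (a) with one copy, task (b) with $\bigO(\kappa^{-2})$ copies, and task (c) with $\bigO(\kappa^{-1})$ copies.

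\emph{Part (a).} A sampler with error $\kappa/4$ satisfies $P_f(A_f)-P_f(A_{\bar f})\ge\kappa/2$ for every $f$. By symmetry, $\Ex_f[P_*(A_f)-P_*(A_{\bar f})]=0$. Hence $\Ex_f\TV(P_f,P_*)\ge\kappa/4$, and Lemma~\ref{lem:lock} gives $t\ge\kappa^22^{n/3}/64$.

\emph{Part (b).} When it is given the set $A_f$, the estimator distinguishes $P_f$ from $P_{\bar f}$. So $\TV(P_f,P_{\bar f})\ge1/3$ for every $f$, and $\Ex_f\TV(P_f,P_*)\ge1/6$. Lemma~\ref{lem:lock} gives $t\ge2^{n/3}/144$.

\emph{Part (c).} The measurement may now depend on $f$, so we need a bound that holds for all $\phi$ at once. Let $t\le n/24$, and fix distinct tags. We have
\begin{equation}
L(\phi)-1=\sum_{\emptyset\ne T\subseteq\{1,\dots,t\}}\bra\phi U_T\ket\phi,\qquad U_T=\bigotimes_{j\in T}U_{g_j}.
\end{equation}
The term $T$ is multilinear in the antidiagonals of the reduced states of $\phi_1,\dots,\phi_m$ on the copies in $T$.

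The antidiagonal of a density matrix has $\ell_1$ norm at most one. It is therefore a nonnegative combination, of total weight at most one, of the antidiagonals of cat states $(\ket y+e^{i\vartheta}\ket{\bar y})/\sqrt2$. Each $e^{i\vartheta}$ is in turn a nonnegative combination of eighth roots of unity, of total weight at most $1/\cos(\pi/8)<2^{1/8}$. Up to a factor $2^{m/8}$, it thus suffices to consider cat states whose phases are eighth roots of unity.

Let party $i$ hold the cat state with string $y_i\in\F^T$ and angle $\vartheta_i$. Write $y^j\in\F^m$ for the bits of these strings that belong to copy $j$. The expectation of $U_T$ is then
\begin{equation}
2^{1-m}\sum_{\{x,\bar x\}}(-1)^{\sum_{j\in T}g_j(y^j+x)}\cos\Big(\sum_i(-1)^{x_i}\vartheta_i\Big).
\end{equation}
This is an average of $2^{m-1}$ independent symmetric variables in $[-1,1]$. By Hoeffding's inequality, its modulus exceeds $2^{-3m/8}$ with probability at most $2\exp(-2^{m/4-2})$. There are only $2^{\bigO(n^2)}$ choices of $T$, strings, and phases. So with probability $1-o(1)$, every term has modulus at most $2^{-m/4}$, for every product vector $\phi$.

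On this event, $|L(\phi)-1|\le2^{t-m/4}\le2^{-n/24}$ for both $f$ and $\bar f$. The event does not depend on the measurement. Averaging Eq.~\eqref{eq:L} over the tags and over $f$ shows that the supremum of $\TV(P_f,P_{\bar f})$ over separable measurements has mean $o(1)$. For some $f$, the states $\rho_f$ and $\rho_{\bar f}$ therefore cannot be distinguished with constant advantage from $\lfloor n/24\rfloor$ copies. \qed

\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

Put $q=(1-F)/2$. For $0\le\eta\le q$, let $\rho_\eta$ be obtained from $\ket{\Phi_0}$ by applying $I$, $X$, $Z$, or $Y$ to qubit $1$ with probabilities $F$, $q$, $q-\eta$, and $\eta$. These four operators give distinct labels. Take $\eta=3/N$. The label of $Y$ appears among $N$ samples with probability at least $1-e^{-3}$ under $\rho_\eta$, and it never appears under $\rho_0$. The transcripts of the protocol on the two states must therefore have total variation distance at least $1/2-e^{-3}$.

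Merge nodes $2,\dots,n$. Up to a local isometry, both states are Bell diagonal, and $\rho_0\ge q\,\Pi_{\rm sym}$ with $\Pi_{\rm sym}=(I+\mathrm{SWAP})/2$. For unit vectors $\psi$ and $\chi$ on $k$ qubits,
\begin{equation}
\bra{\psi,\chi}\Pi_{\rm sym}^{\otimes k}\ket{\psi,\chi}
=2^{-k}\sum_{T\subseteq\{1,\dots,k\}}\Tr(\psi_T\chi_T)\ge2^{-k},
\end{equation}
where $\psi_T$ and $\chi_T$ are the reduced states on $T$. Every separable effect $Q$ on $k$ copies thus satisfies
\begin{equation}
\Tr(Q\rho_0^{\otimes k})\ge(q/2)^k\Tr Q.
\end{equation}
On the other hand, $\|\rho_\eta^{\otimes k}-\rho_0^{\otimes k}\|_\infty\le k\eta$. The likelihood ratio of every outcome of a batch is therefore within $k\eta(2/q)^k$ of one.

Relative entropy is at most the $\chi^2$ divergence. So each batch contributes at most $k^2\eta^2(2/q)^{2k}$ to the relative entropy of the transcripts, whatever the earlier outcomes were. By the chain rule and Pinsker's inequality, the number of batches is
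\begin{equation}
\Omega\big(\eta^{-2}k^{-2}(q/2)^{2k}\big)=N^2\,2^{-\bigO(k)}.
\end{equation}
Each batch uses at least one copy, which proves the theorem. \qed

\begin{thebibliography}{99}
\bibitem{Hein} M. Hein, W. D\"ur, J. Eisert, R. Raussendorf, M. Van den Nest, and H.-J. Briegel, Entanglement in graph states and its applications, arXiv:quant-ph/0602096.
\bibitem{Pirker} A. Pirker, J. Walln\"ofer, and W. D\"ur, New J. Phys. \textbf{20}, 053054 (2018).
\bibitem{Wang} Z. J. Wang, J. C. A. Casapao, N. Benchasattabuse, A. G. Maity, J. Tura, A. Soeda, M. Hajdu\v{s}ek, R. Van Meter, and D. Elkouss, Efficient graph-diagonal characterization of noisy states distributed over quantum networks via Bell sampling, arXiv:2512.06650.
\bibitem{Moreno} M. Moreno, D. Elkouss, and A. Soeda, Optimal characterization of graph-diagonal states for quantum networks, arXiv:2612.13352.
\bibitem{BHN} S. Bandyopadhyay, S. Halder, and M. Nathanson, Optimal resource states for local state discrimination, Phys. Rev. A \textbf{97}, 022314 (2018).
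\bibitem{BBPSSW} C. H. Bennett, G. Brassard, S. Popescu, B. Schumacher, J. A. Smolin, and W. K. Wootters, Phys. Rev. Lett. \textbf{76}, 722 (1996).
\bibitem{BDSW} C. H. Bennett, D. P. DiVincenzo, J. A. Smolin, and W. K. Wootters, Phys. Rev. A \textbf{54}, 3824 (1996).
\bibitem{Kay} A. Kay, J. K. Pachos, W. D\"ur, and H. J. Briegel, Optimal purification of thermal graph states, arXiv:quant-ph/0606177.
\bibitem{DAB} W. D\"ur, H. Aschauer, and H.-J. Briegel, Phys. Rev. Lett. \textbf{91}, 107903 (2003); H. Aschauer, W. D\"ur, and H.-J. Briegel, Phys. Rev. A \textbf{71}, 012319 (2005).
\bibitem{Goyal} K. Goyal, A. McCauley, and R. Raussendorf, Purification of large bicolorable graph states, arXiv:quant-ph/0605228.
\bibitem{KMBD} C. Kruszynska, A. Miyake, H. J. Briegel, and W. D\"ur, Entanglement purification protocols for all graph states, Phys. Rev. A \textbf{74}, 052316 (2006).
\bibitem{GKV} S. Glancy, E. Knill, and H. M. Vasconcelos, Entanglement purification of any stabilizer state, arXiv:quant-ph/0606125.
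\bibitem{HDD} E. Hostens, J. Dehaene, and B. De Moor, Stabilizer state breeding, arXiv:quant-ph/0608145.
\bibitem{NP} Q. T. Nguyen and C. A. Pattison, Quantum fault tolerance with constant-space and logarithmic-time overheads, arXiv:2411.03632.
\bibitem{Stloukalova} K. Stloukalova, J. Miguel-Ramiro, W. D\"ur, and J. Walln\"ofer, Localized entanglement purification, arXiv:2604.02428.
\bibitem{WangAvis} M. Wang, G. Avis, K. Goodenough, and S. Krastanov, Efficient graph state purification with factorized graph-preserving operations across local Clifford orbits, arXiv:2606.23809.
\bibitem{Mahaffey} T. M. Mahaffey, C. Cui, S. Guha, and M. Y. Niu, Distillation of $N$-qubit stabilizer states on a star network topology, arXiv:2609.39916.
\bibitem{DLT} D. P. DiVincenzo, D. W. Leung, and B. M. Terhal, IEEE Trans. Inf. Theory \textbf{48}, 580 (2002).
\bibitem{EW} T. Eggeling and R. F. Werner, Phys. Rev. Lett. \textbf{89}, 097905 (2002).
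\bibitem{LWZ} M.-S. Li, Y.-L. Wang, and Z.-J. Zheng, Power and limits of collective local measurements in multicopy state discrimination, arXiv:2609.07233.
\bibitem{Rains} E. M. Rains, Bound on distillable entanglement, Phys. Rev. A \textbf{60}, 179 (1999).
\bibitem{Montanaro} A. Montanaro, Learning stabilizer states by Bell sampling, arXiv:1707.04012.
\bibitem{Gottesman} D. Gottesman, Stabilizer codes and quantum error correction, arXiv:quant-ph/9705052.
\bibitem{FL} S. T. Flammia and Y.-K. Liu, Phys. Rev. Lett. \textbf{106}, 230501 (2011).
\bibitem{ZCH} H. Zhu, L. Chen, and M. Hayashi, Additivity and non-additivity of multipartite entanglement measures, New J. Phys. \textbf{12}, 083002 (2010).
\bibitem{Hoeffding} W. Hoeffding, J. Am. Stat. Assoc. \textbf{58}, 13 (1963).
\bibitem{KS} R. Koenig and J. A. Smolin, J. Math. Phys. \textbf{55}, 122202 (2014).
\bibitem{BR} H. J. Briegel and R. Raussendorf, Phys. Rev. Lett. \textbf{86}, 910 (2001).
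\end{thebibliography}

\end{document}
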